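# Excitation allocation for dynamic networks with fixed modules: convex coverings, and an approximation scheme for minor-free networks of bounded parametrized in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a structural rank assumption, a fully measured linear dynamic network with fixed modules is known to be generically identifiable if its graph is covered by edge-disjoint single-source identifiable multi-rooted graphs (SIMUGs), each with its own external signal. This condition can demand a number of signals proportional to the network size where two suffice. Here the signal of a SIMUG is allowed to be replaced by a local convexity condition. The resulting condition remains sufficient, and it is also necessary when the module orders are unrestricted. We then consider networks that exclude a fixed graph minor, such as planar networks, and in which a bounded number of parametrized modules enters each node. For every fixed $\varepsilon>0$, a polynomial-time algorithm satisfies the condition with at most $1+\varepsilon$ times the minimum number of excited nodes. Finding the exact minimum is NP-hard in this class.

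## I. Introduction

Data-driven modeling of interconnected systems leads to the problem of recovering the modules of a dynamic network from its node signals [1], [2]. Whether this can be done uniquely depends on the topology, on the modules that are known in advance, and on the locations of the external signals [3]. For generic identifiability, which concerns almost all models in a model set, a given experiment can be tested by counting vertex-disjoint paths [4], [5]. Algebraic tests for local identifiability with known modules are also available [6].

Designing the experiment is harder than testing it. Cheng et al. [7] cover the network graph by pseudotrees and excite a root of each. Dreef et al. [8] account for fixed modules by using SIMUGs instead. Their main theorem states that an edge-disjoint SIMUG covering, with an excited root in every SIMUG, guarantees generic identifiability. Tree coverings have also been used for partially measured acyclic networks [9].

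This approach loses efficiency in two places. The covering condition is only sufficient, and the covering is computed by a heuristic without a guarantee on the number of signals. This raises two questions: which coverings describe identifiability exactly, and how close to the minimum can an efficient allocation come?

Under the assumptions of [8], we obtain the following answers.

- For every topology, a SIMUG needs no signal if its root is suitably surrounded by other SIMUGs. This weaker covering condition is equivalent to the path condition, and is therefore necessary for identifiability when the module orders are unrestricted (Theorem 1).
- Suppose that the network graph has no $K_h$ minor and that at most $d$ parametrized modules enter each node. For fixed $h$, $d$ and $\varepsilon>0$, an exchange algorithm satisfies the covering condition in polynomial time, with at most $1+\varepsilon$ times the minimum number of excited nodes (Theorem 2). There is no bound on the out-degrees or on the number of fixed modules entering a node, and no restriction on the graph of the noise model.

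The first result adapts the convex embeddings of Linial, Lovász and Wigderson [10], and their directed version by Cheriyan and Reif [11], to SIMUG coverings. The second is the main technical contribution. For the related source location and vector connectivity problems, logarithmic approximation factors and hardness results are known [12], [13]. We are not aware of an earlier approximation scheme for excitation allocation, even for planar networks. The analysis of local search through separators is due to Mustafa and Ray [14] and Chan and Har-Peled [15]; see [16] for sparse graphs and [17] for geometric covering with demands. The new step here is a separator theorem that respects directed vertex-disjoint paths, and whose size depends on the number of signals instead of the number of nodes.

Section II fixes the setting, and Section III motivates the problem. The covering theorem is proved in Section IV, and the algorithm is treated in Sections V and VI. Section VII returns to the motivating networks.

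*Nomenclature:* Paths are directed unless stated otherwise, and a single vertex is a path. For a vertex set $X$, $\partial X$ is the set of vertices outside $X$ that have an edge into $X$. The symbols $\triangle$ and $\operatorname{conv}$ denote symmetric difference and convex hull. A graph has a $K_h$ minor if, ignoring directions, it contains $h$ disjoint connected vertex sets that are pairwise joined by an edge. Planar graphs have no $K_5$ minor.

## II. Preliminaries

### A. Dynamic network setup

Following [2], [8], the $L$ measured node signals satisfy

$$w=G(q)w+Rr+H(q)e, \tag{1}$$

where $q$ is the shift operator and $e$ is white noise of dimension $p\le L$. The rational matrix $G$ is stable and strictly proper with zero diagonal, and $(I-G)^{-1}$ is stable. The rational matrix $H$ is proper and stable, with a stable left inverse and a monic $p\times p$ submatrix. Each node in a set $\mathcal R$ receives its own excitation signal, so $R$ consists of the columns of $I$ indexed by $\mathcal R$.

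In a model set $\mathcal M$, every nonzero entry of $G$ and $H$ is either fixed or parametrized by $\theta\in\Theta$. Put $T(\theta)=(I-G(\theta))^{-1}[\,H(\theta)\ \ R\,]$.

**Definition 1 (Network identifiability [3], [7]).** $\mathcal M$ is identifiable at $\theta_0$ if, for all $\theta_1\in\Theta$, the equality $T(\theta_1)=T(\theta_0)$ implies $G(\theta_1)=G(\theta_0)$ and $H(\theta_1)=H(\theta_0)$. It is generically identifiable if this holds for almost all $\theta_0$.

### B. Graph representation

The network graph $\breve{\mathcal G}$ has node set $\breve{\mathcal V}=\{1,\dots,L\}$, and an edge $(i,j)$ whenever $G_{ji}\ne0$. The extended graph $\mathcal G=(\mathcal V,\mathcal E)$ also contains a set $\mathcal V_e$ of $p$ noise vertices, whose outgoing edges represent the nonzero entries of $H$. Noise vertices have no incoming edges. Let $\mathcal E_p\neq\emptyset$ be the set of parametrized edges, and put

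$$\mathcal U=\mathcal R\cup\mathcal V_e,\qquad \mathcal P_j=\{i:(i,j)\in\mathcal E_p\},\qquad \breve{\mathcal P}_j=\mathcal P_j\cap\breve{\mathcal V}.$$

With $b_{\mathcal U\to\mathcal P_j}$ the maximum number of vertex-disjoint paths from $\mathcal U$ to $\mathcal P_j$, the *path condition* is

$$b_{\mathcal U\to\mathcal P_j}=|\mathcal P_j|\qquad\text{for all }j\in\breve{\mathcal V}. \tag{2}$$

By Menger's theorem, (2) fails at $j$ exactly when some $Z\subseteq\mathcal V$ with $|Z|<|\mathcal P_j|$ meets all paths from $\mathcal U$ to $\mathcal P_j$. We call such a set a *bottleneck* for $j$.

**Assumption 1 ([5], [8]).** The parametrized entries have independent parameters. Every submatrix of $[\,G-I\ \ H\ \ R\,]$ that is independent of $\theta$ has the largest rank allowed by its zero pattern.

This assumption does not depend on $\mathcal R$. Indeed, deleting a unit column together with the row of its nonzero entry lowers both ranks by one.

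The next assumption is used only for statements of necessity.

**Assumption 2 (Unrestricted orders).** Take any model in $\mathcal M$ and any row vector $\delta(q)$ of strictly proper finite impulse response filters, supported on $\mathcal P_j$. Adding a sufficiently small real multiple of $\delta$ to row $j$ of $[\,G\ \ H\,]$ gives another model in $\mathcal M$.

This holds if the parametrized entries range over all admissible rational functions. That is the setting of the necessity results in [3], [7], and we refer to [7] for the meaning of "almost all" in this case.

**Lemma 1 (Path condition).** Under Assumption 1, (2) implies that $\mathcal M$ is generically identifiable. Under Assumption 2, if (2) fails then $\mathcal M$ is not identifiable at any $\theta_0$.

*Proof.* The first statement is [8, Lemma 1], which is based on [5]. For the second we recall the standard argument.

Let $W$ be the transfer matrix from $(e,r)$ to $(w,e)$, so that $T=[\,G\ \ H\,]W+[\,0\ \ R\,]$. Let $Z$ be a bottleneck for $j$, and let $X$ consist of the vertices that have a path to $\mathcal P_j$ avoiding $Z$. Since $X\cap\mathcal U=\emptyset$ and $\partial X\subseteq Z$, the rows of $W$ satisfy

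$$(I-G_{XX})W_X=[\,G\ \ H\,]_{XZ}\,W_Z.$$

The matrix $I-G_{XX}$ is invertible by strict properness. Hence the rows indexed by $\mathcal P_j\subseteq X\cup Z$ have rank at most $|Z|<|\mathcal P_j|$, and $\delta W=0$ for some nonzero $\delta$ supported on $\mathcal P_j$. After clearing denominators and adding a delay, $\delta$ is as in Assumption 2. Adding a small nonzero multiple of it to row $j$ changes the model but not $T$. ∎

## III. Motivating example & problem statement

Consider a noise-free network with nodes $a_0,\dots,a_N$, $b_0,\dots,b_N$ and $c_1,\dots,c_N$. For $i=1,\dots,N$ it has

- the fixed edges $(a_{i-1},c_i)$ and $(b_{i-1},c_i)$;
- the parametrized edges $(a_{i-1},a_i)$, $(c_i,a_i)$, $(b_{i-1},b_i)$ and $(c_i,b_i)$.

The graph is planar, since the nodes $c_i$ can be drawn between two parallel rails.

In the coverings of [8, Theorem 1], all outgoing edges of a node belong to one SIMUG, and no SIMUG contains two parametrized edges into the same node. The SIMUG containing the outgoing edges of $c_i$ can therefore contain neither those of $a_{i-1}$ nor those of $b_{i-1}$. It has no edge into $c_i$, so $c_i$ is its only root. The sources $a_0$ and $b_0$ are also the only roots of their SIMUGs. Thus that theorem requires $N+2=(L+4)/3$ signals, whichever covering is used. Section VII shows that two suffice.

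The procedure in [8] ends by deleting redundant signals one at a time, but an irredundant allocation can still be far from minimal. Take a second network with fixed edges $(a_i,b_i)$ and $(c,b_i)$ and parametrized edges $(b_i,o_i)$, for $i=1,\dots,N$. Cover it by the paths $a_i\to b_i\to o_i$ and the star at $c$. The star has only fixed edges and needs no signal, which leads to $\mathcal R=\{a_1,\dots,a_N\}$. None of these signals can be deleted, although $\mathcal R=\{c\}$ satisfies (2).

To state the problem, let $\mathcal A\subseteq\breve{\mathcal V}$ be the set of nodes accessible for excitation. A set $\mathcal R\subseteq\mathcal A$ is *feasible* if it satisfies (2). We assume that $\mathcal A$ is feasible, as is always the case for $\mathcal A=\breve{\mathcal V}$, and define

$$\kappa=\min\{|\mathcal R|:\mathcal R\text{ is feasible}\}.$$

We seek a covering condition that recognizes every feasible set, and an algorithm that finds one of size close to $\kappa$.

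## IV. Graph covering

We keep the subgraphs of [8], and change the requirement on their roots.

**Definition 2 (Edge-disjoint SIMUGs [8]).** A *root* of a subgraph $\mathcal T$ of $\mathcal G$ is a vertex with a path in $\mathcal T$ to every vertex of $\mathcal T$. The subgraph is a *SIMUG* if it has at least two vertices, has a root, and contains at most one parametrized edge into each vertex. SIMUGs are *edge-disjoint* if no vertex has outgoing edges in two of them.

We say that $\mathcal T$ *feeds* a vertex if it contains an edge into that vertex.

**Definition 3 (Convex SIMUG covering).** A convex SIMUG covering consists of edge-disjoint SIMUGs $\mathcal T_1,\dots,\mathcal T_n$ whose union contains $\mathcal E_p$, with a root $\tau_k$ and a point $x_k\in\mathbb R^m$ for each $\mathcal T_k$, such that:

1. for every node $j$, the points of the SIMUGs that contain a parametrized edge into $j$ form an affinely independent family;
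2. for every $k$, either $\tau_k\in\mathcal U$ or
$$x_k\in\operatorname{conv}\{x_l:\ \mathcal T_l\text{ feeds }\tau_k,\ x_l\ne x_k\}. \tag{3}$$

Each condition involves only the edges entering one vertex. For $m=1$, (3) says that a SIMUG needs no signal if its root is fed both from the left and from the right.

**Theorem 1.** The graph $\mathcal G$ has a convex SIMUG covering if and only if (2) holds, and one can then take $m=\max_j|\mathcal P_j|-1$. In particular:

- under Assumption 1, such a covering makes $\mathcal M$ generically identifiable;
- under Assumption 2, without such a covering $\mathcal M$ is not identifiable at any $\theta_0$.

*Proof.* By Lemma 1 it suffices to prove the equivalence.

***A covering implies (2).*** Let $\mathcal G'$ be the union of the SIMUGs, and let $C_k$ be the set of vertices with an outgoing edge in $\mathcal T_k$. These sets are disjoint, so on their union $C$ we can define $x(v)=x_k$ for $v\in C_k$. Distinct vertices of $\mathcal P_j$ lie in distinct sets $C_k$, and their points are affinely independent by condition 1.

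Suppose that $Z$ is a bottleneck for $j$, and put $Z'=Z\cap C$. Let $X$ consist of the vertices that have a path in $\mathcal G'$ to $\mathcal P_j$ avoiding $Z$. Then $X\subseteq C$ and $X\cap\mathcal U=\emptyset$. The set $X\cup Z'$ contains $\mathcal P_j$, as well as all in-neighbors in $\mathcal G'$ of vertices of $X$.

The polytope $Q=\operatorname{conv}x(X\cup Z')$ has dimension at least $|\mathcal P_j|-1$, so it has at least $|\mathcal P_j|>|Z'|$ extreme points. Choose one outside $x(Z')$. It equals $x(v)=x_k$ for some $v\in X\cap C_k$, and necessarily $C_k\cap Z=\emptyset$.

A path in $\mathcal T_k$ from $\tau_k$ to $v$ lies in $C_k$. Hence $\tau_k\in X$ and $\tau_k\notin\mathcal U$. Now (3) expresses $x_k$ as a convex combination of points different from $x_k$. These are points of in-neighbors of $\tau_k$ in $\mathcal G'$, so they lie in $Q$. This contradicts extremality.

***Condition (2) implies a covering.*** As in [10], [11], we place each unexcited vertex at a generic weighted average of its in-neighbors. Let $\mathcal N$ be the set of vertices reachable from $\mathcal U$. By (2), it contains every $\mathcal P_j$.

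Let $\Omega$ be the convex set of nonnegative $\mathcal N\times\mathcal N$ matrices $A$ such that $A_{vi}=0$ for $(i,v)\notin\mathcal E$, the rows in $\mathcal U$ vanish, and the other rows sum to one. When $I-A$ is invertible, let $Y(A)$ consist of the columns of $(I-A)^{-1}$ indexed by $\mathcal U$.

Fix $j$ with $\mathcal P_j\neq\emptyset$. Take $|\mathcal P_j|$ disjoint paths from $\mathcal U$ to $\mathcal P_j$, shortened so that each meets $\mathcal U$ only at its start. Extend them to a spanning forest of $\mathcal N$ directed away from the root set $\mathcal U$. The matrix $A\in\Omega$ that selects the parent of each non-root is nilpotent, and the rows $\mathcal P_j$ of $Y(A)$ are distinct unit vectors. Therefore the product of $\det(I-A)$ and some $|\mathcal P_j|\times|\mathcal P_j|$ minor of $\operatorname{adj}(I-A)_{\mathcal P_j,\mathcal U}$ is a nonzero polynomial on the affine hull of $\Omega$.

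Choose $A$ in the relative interior of $\Omega$, outside the zero sets of these finitely many polynomials. The rows $y_i$, $i\in\mathcal P_j$, of $Y(A)$ are then linearly independent for every $j$. A generic linear map into $\mathbb R^m$ preserves the independence of finitely many families of at most $m$ vectors. Applying this to the differences of the rows in each $\mathcal P_j$, we obtain images $x(v)\in\mathbb R^m$ of the rows $y_v$ that are affinely independent on every $\mathcal P_j$. They satisfy

$$x(v)=\sum_i A_{vi}\,x(i),\qquad v\in\mathcal N\setminus\mathcal U, \tag{4}$$

with a positive weight on every in-neighbor of $v$ in $\mathcal N$.

Call $v\in\mathcal N$ *principal* if $v\in\mathcal U$ or if some in-neighbor in $\mathcal N$ has a point different from $x(v)$. Give every other vertex of $\mathcal N$ a parent, namely an in-neighbor at smaller distance from $\mathcal U$. Following parents partitions $\mathcal N$ into classes $D_\tau$, one for each principal vertex $\tau$, and $x$ is constant on each class.

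Let $\mathcal T_\tau$ be formed by all edges whose tail is in $D_\tau$, and discard it if there are none. Assign to it the root $\tau$ and the point $x(\tau)$. These subgraphs are edge-disjoint and cover $\mathcal E_p$. Affine independence on each $\mathcal P_j$ shows that they are SIMUGs and that condition 1 holds. For $\tau\notin\mathcal U$, removing the terms with $x(i)=x(\tau)$ from (4) and renormalizing gives (3). ∎

Theorem 1 of [8] is the special case in which all edges are covered and every $\tau_k$ is excited. The points can then be taken as the vertices of a simplex.

## V. Allocation algorithm

### A. Introduction

By Theorem 1, the quantity to minimize is the number of excited roots instead of the number of SIMUGs. We therefore work directly with $\mathcal R$, using an exchange size $s\ge1$.

**Algorithm 1 (Signal exchange).** Start with $\mathcal R=\mathcal A$. While there is a feasible $\mathcal R'$ with $|\mathcal R'|<|\mathcal R|$ and $|\mathcal R\triangle\mathcal R'|\le s$, replace $\mathcal R$ by $\mathcal R'$. Return $\mathcal R$.

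There are at most $L$ replacements, and each search examines at most $(L+1)^s$ sets. Feasibility is tested by $L$ maximum flow computations. The running time is thus $L^{O(s)}$.

The analysis in this section uses the following assumption, with integers $h\ge3$ and $d\ge1$.

**Assumption 3.** The network graph $\breve{\mathcal G}$ has no $K_h$ minor, and $|\breve{\mathcal P}_j|\le d$ for all $j$.

We will split a large improving exchange into two smaller ones at the cost of a few signals. An ordinary separator of $\breve{\mathcal G}$ does not achieve this, since its size can be of order $\sqrt L$ even if $\kappa$ is small. Instead, we separate only the nodes involved in the exchange, with respect to the following sets.

**Definition 4 (Basin).** For a node $j$ and a set $Z\subseteq\breve{\mathcal V}$ with $|Z|<d$, the basin $X(j,Z)$ consists of the nodes that have a path in $\breve{\mathcal G}$ to $\breve{\mathcal P}_j$ avoiding $Z$.

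Boundaries are from now on taken in $\breve{\mathcal G}$, so that $\partial X(j,Z)\subseteq Z$.

### B. Separation of excitation locations

The first lemma is a variant of Marx's anti-isolation lemma. That lemma corresponds to $k=1$; see [18, Lemma 4.3] and the sharper bound in [19]. We give a direct proof of the form needed here.

**Lemma 2.** Let $v$ be a vertex of a directed graph, and let $u_1,\dots,u_n$ be distinct vertices. Suppose that each of the sets $X_1,\dots,X_n$ contains at most $k$ of the vertices $u_1,\dots,u_n$, that $|\partial X_i|\le c$, and that $X_i$ contains a path $\pi_i$ from $u_i$ to $v$. Then $n\le k\exp(c)$.

*Proof.* Let $\nu(z)$ count the sets $X_i$ that contain $z$, and let $\beta(z)$ count the sets $\partial X_i$ that contain $z$. Every edge $(z,z')$ satisfies $\nu(z')\le\nu(z)+\beta(z)$. On $\pi_i$ we have $\nu\ge1$, so each edge of $\pi_i$ satisfies $\ln\nu(z')-\ln\nu(z)\le\beta(z)/\nu(z)$.

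Since $\nu(v)=n$, and $z$ lies on at most $\nu(z)$ of the paths,

$$\sum_{i=1}^n\ln\frac{n}{\nu(u_i)}\le\sum_{i=1}^n\sum_{z\in\pi_i}\frac{\beta(z)}{\nu(z)}\le\sum_z\beta(z)\le cn.$$

Moreover, $\sum_i\nu(u_i)\le kn$. By concavity of the logarithm, the left side is at least $n\ln(n/k)$. ∎

**Definition 5 (Routes and interaction graph).** Fix $\mathcal S\subseteq\breve{\mathcal V}$ and $k\ge1$. A basin is *light* if it contains at most $k$ nodes of $\mathcal S$. A *route from* $u\in\mathcal S$ is a path inside a light basin $X(j,Z)$ from $u$ to some $i\in\breve{\mathcal P}_j$, followed by the edge $(i,j)$. The undirected graph $\Gamma(\mathcal S,k)$ has vertex set $\mathcal S$, and two vertices are adjacent if some light basin contains both.

The last node $j$ of a route may lie outside the basin, or may already occur on the path. Adjacent vertices of $\Gamma(\mathcal S,k)$ have routes with a common last node. Put $\mu=2(d+1)\exp(2d)$.

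**Lemma 3.** For every route $\pi$, at most $\mu k$ nodes of $\mathcal S$ have a route that shares a node with $\pi$.

*Proof.* Let $\pi$ consist of a path $\sigma$ in a light basin $X$ and a last edge $(i,j)$. Let $\pi'$ be a route from $u$, consisting of a path $\sigma'$ in a light basin $X'$ and a last edge $(i',j')$. Suppose that they share a node $z$. Then $X\cup X'$ contains a path from $u$ to $\breve{\mathcal P}_j\cup\{j\}$, as the following cases show.

- If $z\in\sigma$, follow $\pi'$ to $z$ and then $\sigma$ to $i$. This walk stays in $X\cup X'$.
- If $z\notin\sigma$ and $z\in\sigma'$, then $z=j$, and $\sigma'$ reaches $j$ inside $X'$.
- Otherwise $z=j=j'$, and $\sigma'$ ends at $i'\in\breve{\mathcal P}_j$.

The set $X\cup X'$ contains at most $2k$ nodes of $\mathcal S$, and its boundary has at most $2d$ nodes. By Lemma 2, each of the at most $d+1$ possible end nodes accounts for at most $2k\exp(2d)$ nodes $u$. ∎

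A graph has a *$K_t$ minor of depth $\rho$* if it has $t$ disjoint, pairwise adjacent vertex sets, each inducing a connected subgraph of radius at most $\rho$.

**Lemma 4.** If $\Gamma(\mathcal S,k)$ has a $K_t$ minor of depth $\rho$, then

$$t\le 2+h^3(2\rho+1)\mu k. \tag{5}$$

*Proof.* Let $Y_1,\dots,Y_t$ be the vertex sets of the minor, with centers $z_1,\dots,z_t$. For each pair $a\ne b$, choose an edge between $Y_a$ and $Y_b$, and join each of its ends to the corresponding center by at most $\rho$ edges inside its set. Replace each of these edges by two routes, one from each of its ends, with a common last node.

Let $W_{ab}$ be the union of the node sets of those routes that start in $Y_a$, and define $W_{ba}$ likewise. Then $W_{ab}$ is a union of at most $2\rho+1$ routes, contains $z_a$, meets $W_{ba}$, and is connected in $\breve{\mathcal G}$ when directions are ignored.

Call a triple $(a,b,l)$ of distinct indices *bad* if $W_{ab}$ meets a route starting in $Y_l$. By Lemma 3, there are at most $t(t-1)(2\rho+1)\mu k$ bad triples. Suppose that (5) fails. A uniformly random set of $h$ indices then contains, in expectation, at most

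$$\frac{h^3(2\rho+1)\mu k}{t-2}<1$$

bad triples. Fix a set of $h$ indices containing none, and use only these indices below.

If $a\ne a'$ and $W_{ab}$ meets $W_{a'b'}$, then $a'=b$, since otherwise $(a,b,a')$ is bad. By symmetry, $b'=a$. Thus sets with different first indices can meet only in the pairs $W_{ab},W_{ba}$. In particular $z_a\notin W_{ba}$, because $z_a\in W_{al}$ for a third index $l$.

For each $a<b$, take a shortest undirected path in $W_{ab}$ from $z_a$ to $W_{ba}$, and replace $W_{ab}$ by this path without its last node. The $h$ sets $\bigcup_{b\neq a}W_{ab}$ are now connected, disjoint and pairwise adjacent. They form a $K_h$ minor of $\breve{\mathcal G}$, contrary to Assumption 3. ∎

We use two published results.

- *Plotkin–Rao–Smith* ([20], as stated in [21, Theorem 1]). Let $\ell,t$ be positive integers, and let an $n$-vertex graph have no $K_t$ minor of depth $\ell\log_2n$. Then one can delete $O(n/\ell+\ell t^2\log n)$ vertices and split the rest into two sets of size at most $2n/3$, with no edge between them.
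- *Sauer–Shelah* [22]. A family of sets *shatters* a set if every subset of that set is its intersection with some member of the family. If no set of size greater than the integer $D$ is shattered, then the family has at most $(n+1)^D$ distinct intersections with any $n$-element set.

The first will separate the light basins. The other basins are handled by the sampling argument of Haussler and Welzl [23]. Bounds on shattered sets for reachability in minor-free digraphs, without a deleted set $Z$, appear in [24].

**Lemma 5 (Separation).** There is a constant $\gamma=\gamma(h,d)\ge1$ such that every set $\mathcal S$ of $n$ nodes has a partition $\mathcal S_0,\mathcal S_1,\mathcal S_2$ with

$$|\mathcal S_0|\le\gamma n^{6/7},\qquad |\mathcal S_1|,|\mathcal S_2|\le 2n/3,$$

in which every basin that meets both $\mathcal S_1$ and $\mathcal S_2$ also meets $\mathcal S_0$.

*Proof.* For $n\le1$ take $\mathcal S_0=\mathcal S$. Otherwise put $k=\ell=\lceil n^{1/6}\rceil$. The implied constants below depend only on $h$ and $d$.

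***Basins that are not light.*** If the basins shatter a set $\mathcal S'$, then $\Gamma(\mathcal S',2)$ is complete. Lemma 4 with $\rho=0$ gives $|\mathcal S'|\le D:=\lceil2+2h^3\mu\rceil$. The basins therefore have at most $(n+1)^D$ distinct intersections with $\mathcal S$.

Draw $M=\lfloor(n/k)D\ln(n+1)\rfloor+1$ nodes of $\mathcal S$ independently and uniformly. An intersection with more than $k$ nodes is missed with probability at most $\exp(-Mk/n)<(n+1)^{-D}$. Hence some $F\subseteq\mathcal S$ of size $O(n^{5/6}\log n)$ meets every basin that is not light.

***Light basins.*** Put $\rho=\lceil\ell\log_2n\rceil$, and let $t$ be the smallest integer violating (5). Then $t=O(n^{1/3}\log n)$. By Lemma 4, the Plotkin–Rao–Smith theorem applies to $\Gamma(\mathcal S,k)$. It gives a deleted set $F'$ of size $O(n^{5/6}\log^3n)$ and two sides of size at most $2n/3$. No light basin meets both sides, since that would give an edge between them.

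Take $\mathcal S_0=F\cup F'$, and let $\mathcal S_1,\mathcal S_2$ be the two sides with $F$ removed. The size bound follows from $n^{5/6}\log^3n=O(n^{6/7})$. ∎

### C. Exchange procedure

Lemma 5 allows an exchange to be carried out on one side of the partition only.

**Lemma 6 (Splitting an exchange).** Let $\mathcal R$ and $\mathcal R'$ be feasible, and partition $\mathcal S=\mathcal R\triangle\mathcal R'$ as in Lemma 5. Then the sets

$$\mathcal R_i=(\mathcal R\setminus\mathcal S_i)\cup(\mathcal R'\cap\mathcal S_i)\cup\mathcal S_0,\qquad i=1,2,$$

are feasible. They satisfy $\mathcal R\triangle\mathcal R_i\subseteq\mathcal S_0\cup\mathcal S_i$ and

$$|\mathcal R_1|+|\mathcal R_2|=|\mathcal R|+|\mathcal R'|+|\mathcal S_0|. \tag{6}$$

*Proof.* The inclusion is immediate, as is $\mathcal R_i\subseteq\mathcal A$. On both sides of (6), nodes of $\mathcal R\cap\mathcal R'$ and of $\mathcal S_0$ are counted twice, and nodes of $\mathcal S_1\cup\mathcal S_2$ once.

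Suppose that $\mathcal R_1$ is not feasible, and let $Z$ be a bottleneck for some $j$ under this allocation. Every noise vertex in $\mathcal P_j$ is a one-vertex path from $\mathcal V_e$ to $\mathcal P_j$, so it belongs to $Z$. Hence $|Z\cap\breve{\mathcal V}|<|\breve{\mathcal P}_j|\le d$, and $X=X(j,Z\cap\breve{\mathcal V})$ is a basin. It is disjoint from $\mathcal R_1$, and thus from $\mathcal S_0$.

Among $|\mathcal P_j|$ disjoint paths from $\mathcal R\cup\mathcal V_e$ to $\mathcal P_j$, at least one avoids $Z$. It must start in $\mathcal R\setminus\mathcal R_1\subseteq\mathcal S_1$. It stays in $\breve{\mathcal G}$, because noise vertices have no incoming edges. Therefore $X$ meets $\mathcal S_1$.

The same argument for $\mathcal R'$, with $\mathcal R'\setminus\mathcal R_1\subseteq\mathcal S_2$, shows that $X$ meets $\mathcal S_2$. This contradicts Lemma 5. The proof for $\mathcal R_2$ is symmetric. ∎

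It remains to add up the cost of repeated splitting. This is done as for the graph divisions of Frederickson [25].

**Theorem 2.** Let Assumption 3 hold, let $0<\varepsilon\le1$, and set $s=\lceil3(150\gamma/\varepsilon)^7\rceil$, with $\gamma=\gamma(h,d)$ from Lemma 5. Then Algorithm 1 returns a feasible set $\mathcal R$ with

$$|\mathcal R|\le(1+\varepsilon)\kappa.$$

For fixed $h$ and $d$, its running time is $L^{O(\varepsilon^{-7})}$.

*Proof.* Put $\eta=\varepsilon/3$ and $f(n)=\eta n-50\gamma n^{6/7}$. By the choice of $s$, the function $f$ is nonnegative and increasing for $n\ge s/3$. We prove by induction on the integer $n\ge s/3$ that every feasible $\mathcal R'$ with $|\mathcal R\triangle\mathcal R'|\le n$ satisfies

$$|\mathcal R|-|\mathcal R'|\le f(n). \tag{7}$$

For $n\le s$, the left side is nonpositive because the algorithm has stopped.

Let $n>s$. By induction and monotonicity of $f$, we may assume $|\mathcal R\triangle\mathcal R'|=n$. Apply Lemma 6 and put $n_i=|\mathcal S_0|+|\mathcal S_i|$. Since $|\mathcal S_0|\le\gamma n^{6/7}\le n/150$, we have

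$$n/3\le n_i\le3n/4,\qquad n_1+n_2=n+|\mathcal S_0|.$$

The induction hypothesis therefore applies to $\mathcal R_i$ with $n_i$. In addition,

$$n_1^{6/7}+n_2^{6/7}\ge\frac{n_1+n_2}{(3n/4)^{1/7}}\ge(4/3)^{1/7}n^{6/7}\ge1.04\,n^{6/7}.$$

Using (6), we obtain

$$\begin{aligned}
|\mathcal R|-|\mathcal R'|&=(|\mathcal R|-|\mathcal R_1|)+(|\mathcal R|-|\mathcal R_2|)+|\mathcal S_0|\\
&\le f(n_1)+f(n_2)+|\mathcal S_0|\\
&\le\eta n+(1+\eta)\gamma n^{6/7}-52\gamma n^{6/7}\le f(n).
\end{aligned}$$

This proves (7).

Now let $\mathcal R'$ be a feasible set of size $\kappa$. If $|\mathcal R\triangle\mathcal R'|\le s$, then $|\mathcal R|=\kappa$. Otherwise (7) gives $|\mathcal R|-\kappa\le\eta|\mathcal R\triangle\mathcal R'|\le\eta(|\mathcal R|+\kappa)$, so that

$$|\mathcal R|\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\kappa\le(1+\varepsilon)\kappa.$$

The running time is $L^{O(s)}$, as shown in Section V-A. ∎

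## VI. Allocating excitation signals

Apply an independent signal to each node returned by Algorithm 1. By Theorem 1 this allocation has a convex SIMUG covering, and under Assumption 1 the model set is generically identifiable. This holds for every topology and every $s$.

Under Assumption 3, and with $s$ as in Theorem 2, the number of signals is within a factor $1+\varepsilon$ of the best allocation allowed by the path condition. If Assumption 2 also holds, then $\kappa$ is the true minimum number of accessible nodes that must be excited for generic identifiability.

The next result shows that, unless P = NP, neither the factor $1+\varepsilon$ nor the excluded minor can be dispensed with.

**Proposition 1.** Consider noise-free acyclic networks with $d=1$ and $\mathcal A=\breve{\mathcal V}$. Computing $\kappa$ is NP-hard for planar networks. Without a restriction on minors, approximating $\kappa$ within a factor $1.36$ is NP-hard.

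*Proof.* Given an undirected graph, take its vertices as nodes. For each edge $g=\{u,v\}$, add nodes $b_g$ and $o_g$, fixed edges $(u,b_g)$ and $(v,b_g)$, and a parametrized edge $(b_g,o_g)$. This construction preserves planarity, and generic values of the fixed modules satisfy Assumption 1.

An allocation is feasible exactly when it meets $\{u,v,b_g\}$ for every $g$. Replacing $b_g$ by $u$ preserves feasibility, so $\kappa$ is the minimum size of a vertex cover of the given graph. Computing that number is NP-hard for planar graphs [26], and approximating it within $1.36$ is NP-hard for general graphs [27]. ∎

Hence, if P ≠ NP and $d$ is fixed, a minor-closed class of network topologies admits a polynomial-time approximation scheme for $\kappa$ exactly when it is not the class of all graphs. Moreover, since $\kappa\le L$, no scheme for planar networks can then be polynomial in both $L$ and $1/\varepsilon$.

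## VII. Example

Return to the first network of Section III. Let $\mathcal T_a$ consist of all outgoing edges of the nodes $a_i$, let $\mathcal T_b$ consist of those of the nodes $b_i$, and let $\mathcal T_i$ consist of the two outgoing edges of $c_i$. These are edge-disjoint SIMUGs with roots $a_0$, $b_0$ and $c_i$. Place them on the real line at

$$x_a=-1,\qquad x_b=1,\qquad x_1=\dots=x_N=0.$$

The parametrized edges into $a_i$ carry the points $-1$ and $0$, and those into $b_i$ carry $0$ and $1$. So condition 1 of Definition 3 holds. Each $c_i$ is fed by both $\mathcal T_a$ and $\mathcal T_b$, which gives (3). Under Assumption 1, exciting $a_0$ and $b_0$ therefore suffices for every $N$, compared with the $N+2$ signals required by [8, Theorem 1].

In the second network, Algorithm 1 already finds a minimum allocation with $s=3$. Take any feasible set with at least two nodes. If it contains $c$, another node can be deleted. If it does not, two of its nodes can be replaced by $c$.

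## VIII. Conclusion

Allowing SIMUGs to be supported by their neighbors turns the covering condition of [8] into one that is equivalent to the path condition. It is sufficient for generic identifiability under the assumptions of [8], and necessary when the module orders are unrestricted. For networks with a fixed excluded minor and a bounded number of parametrized modules entering each node, local exchanges approach the minimum number of excited nodes within any fixed factor $1+\varepsilon$ in polynomial time.

The exchange size in the proof is far too large for practical use, and has not been optimized. Whether the bound on the parametrized in-degree can be removed is not settled here.

## References

[1] J. Gonçalves and S. Warnick, "Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[2] P. M. J. Van den Hof, A. G. Dankers, P. S. C. Heuberger, and X. Bombois, "Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates," *Automatica*, vol. 49, 2013.

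[3] H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, "Identifiability of linear dynamic networks," *Automatica*, vol. 89, 2018.

[4] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] S. Shi, X. Cheng, and P. M. J. Van den Hof, "Generic identifiability of subnetworks in a linear dynamic network: the full measurement case," *Automatica*, vol. 137, 2022.

[6] A. Hansson, J. V. Galvão da Mata, and M. S. Andersen, "Informativity and identifiability for identification of networks of dynamical systems," arXiv:2602.20107, 2026.

[7] X. Cheng, S. Shi, and P. M. J. Van den Hof, "Allocation of excitation signals for generic identifiability of linear dynamic networks," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[8] H. J. Dreef, S. Shi, X. Cheng, M. C. F. Donkers, and P. M. J. Van den Hof, "Excitation allocation for generic identifiability of linear dynamic networks with fixed modules," arXiv:2201.09095, 2022.

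[9] X. Cheng, S. Shi, I. Lestas, and P. M. J. Van den Hof, "Identifiability in dynamic acyclic networks with partial excitations and measurements," arXiv:2201.07548, 2022.

[10] N. Linial, L. Lovász, and A. Wigderson, "Rubber bands, convex embeddings and graph connectivity," *Combinatorica*, vol. 8, 1988.

[11] J. Cheriyan and J. H. Reif, "Directed s-t numberings, rubber bands, and testing digraph k-vertex connectivity," *Combinatorica*, vol. 14, 1994.

[12] G. Kortsarz and Z. Nutov, "Approximating source location and star survivable network problems," arXiv:1210.4728, 2012.

[13] F. Cicalese, M. Milanič, and R. Rizzi, "On the complexity of the vector connectivity problem," arXiv:1412.2559, 2014.

[14] N. H. Mustafa and S. Ray, "Improved results on geometric hitting set problems," *Discrete Comput. Geom.*, vol. 44, 2010.

[15] T. M. Chan and S. Har-Peled, "Approximation algorithms for maximum independent set of pseudo-disks," *Discrete Comput. Geom.*, vol. 48, 2012.

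[16] S. Har-Peled and K. Quanrud, "Approximation algorithms for polynomial-expansion and low-density graphs," *SIAM J. Comput.*, vol. 46, 2017.

[17] R. Raman and S. Ray, "On the geometric set multicover problem," *Discrete Comput. Geom.*, vol. 68, 2022.

[18] M. Pilipczuk and M. Wahlström, "Directed multicut is W[1]-hard, even for four terminal pairs," arXiv:1507.02178, 2015.

[19] G. Hoppenworth, T. Saranurak, and B. Wang, "Near-optimal fault-tolerant strong connectivity preservers," arXiv:2510.02562, 2025.

[20] S. Plotkin, S. Rao, and W. D. Smith, "Shallow excluded minors and improved graph decompositions," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 1994.

[21] Z. Dvořák and S. Norin, "Strongly sublinear separators and polynomial expansion," arXiv:1504.04821, 2015.

[22] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, 1972.

[23] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

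[24] H. Le and C. Wulff-Nilsen, "VC set systems in minor-free (di)graphs and applications," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2024.

[25] G. N. Frederickson, "Fast algorithms for shortest paths in planar graphs, with applications," *SIAM J. Comput.*, vol. 16, 1987.

[26] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, 1976.

[27] I. Dinur and S. Safra, "On the hardness of approximating minimum vertex cover," *Ann. of Math.*, vol. 162, 2005.
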